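# Project or Retrain? Convergence Rates of Projected Random Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapley effects are built from the regressions of an output on many subsets of inputs. SHAFF obtains them by projecting one random forest, as a cheap substitute for retraining a forest on each subset. We ask what this substitution does to the rate of convergence, and answer for centered and uniform purely random trees. When all variables are split with equal probability, projection is polynomially *more* accurate than retraining. A single tree projected on $k\ge3$ variables attains the minimax rate $n^{-2/(k+2)}$ for Lipschitz functions. The retrained forest misses this rate by a power of $n$, for any number of trees and any pruning rule that ignores the outputs. One discarded variable is enough, even a dummy one. For uniform trees we also find the exact exponent over a range of unequal split probabilities. It shows that projection has a price: it removes most of the adaptation to sparsity.

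## 1 Introduction

Shapley effects (Owen, 2014) share the variance of an output $Y$ among the components of an input $\mathbf X\in[0,1]^p$. They are linear combinations of the quantities $\mathbb V[m_U(\mathbf X^{(U)})]/\mathbb V[Y]$, where
$$m_U(x)=\mathbb E[Y\mid \mathbf X^{(U)}=x],\qquad U\subset\{1,\dots,p\}.$$
Williamson and Feng (2020) fit a new model for each sampled subset $U$. The SHAFF algorithm of Bénard et al. (2022a) fits one forest and projects its partitions on the coordinates in $U$. Its authors prove that the projected forest is consistent, and their experiments treat retraining as the accuracy to be matched.

A projected tree, however, is not distributed like a tree grown on $U$. Each of its cells is an intersection of many nodes. The two estimates need not converge at the same rate, and we show that they do not. Projection tends to equalize the sides of a cell. This repairs a tree whose cells are elongated by chance, and it harms a tree whose cells are elongated on purpose.

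**Related work.** The projection also appears in the Sobol-MDA (Bénard et al., 2022b), and Amoukou and Brunel (2022) extend it to conditional distributions. These works prove consistency. We know of no earlier rate for a projected forest. The underlying tree traversal is that of a partial match query (Flajolet and Puech, 1986).

Unprojected purely random forests are better understood. Biau (2012) analyzed centered forests and their adaptation to sparsity, and Klusowski (2021) found their suboptimal exponent at fixed depth. Arlot and Genuer (2014) analyzed the bias of uniform forests. Bettinger et al. (2026) trace the suboptimality of such trees to elongated cells, and restore the optimal rate, up to logarithms, by constraining the splits. Mondrian trees are minimax and favor splits along long sides (Mourtada et al., 2020). In our result, the choice of the split variable never looks at the cell. Mentch and Zhou (2022) also improve ensembles by adding noise variables, through a regularization effect that involves no projection. Table 1 summarizes the comparison.

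| Estimate of $m_U$ on $k$ variables | Reference | Guarantee |
|---|---|---|
| Projected modified CART forest | Bénard et al. (2022a) | consistency |
| Retrained centered forest, fixed depth | Klusowski (2021) | exponent about $1/(k\log2+1)$ |
| Retrained centered or uniform forest, any output-free pruning | Theorem 2 | exponent at most $\beta_k<2/(k+2)$ |
| Projected centered or uniform tree, $k\ge3$ | Theorem 1 | minimax exponent $2/(k+2)$ |

*Table 1: Guarantees for the squared error. The last three rows use equal split probabilities.*

**Outline.** Section 2 defines the estimates. Section 3 gives the rate of the projected forest. Section 4 compares it with retraining and returns to Shapley effects. The lemmas are proved in Appendix A.

## 2 Projected Purely Random Forests

We observe $n$ independent copies $(\mathbf X_i,Y_i)$ of $(\mathbf X,Y)$. We take $U=\{1,\dots,k\}$ with $1\le k\le p-1$, and call the other variables *hidden*.

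**Initial forest.** The forest consists of $M$ independent trees, grown independently of the data. Each node chooses variable $j$ with probability $\pi_j$. It cuts the corresponding side at its midpoint (*centered* tree) or at a uniform point (*uniform* tree). All choices are independent. The probability of a hidden split is
$$h=\sum_{j\notin U}\pi_j .$$

**Projection.** We use the projection of SHAFF. A query $x\in[0,1]^k$ follows one child at a split on a variable of $U$, and both children at a hidden split. Let $F_\ell$ be the set of nodes that it reaches at level $\ell$, and let $I_j(v)$ be the $j$-th side of node $v$. The projected cell is
$$A_\ell=\prod_{j\in U}\ \bigcap_{v\in F_\ell}I_j(v).$$
Its volume is $|A_\ell|$ and its side lengths are $\Delta_j(\ell)$. The cells decrease with $\ell$.

**Stopping rule.** Fix a depth $D$ and a node size $s\le n$. As in SHAFF, each tree selects the last level $\hat\ell\le D$ whose cell contains at least $s$ of the points $\mathbf X_i^{(U)}$, and averages their outputs. The estimate $\hat m_U(x)$ is the mean over the trees.

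Our lower bounds allow more freedom. A *pruning rule* selects, for each tree and query, any level whose cell contains an observation. The choice may depend on the query, all the trees and all the inputs, but not on the outputs.

**Retraining.** The retrained forest is grown directly on $[0,1]^k$, with split probabilities $\pi_j/(1-h)$.

**Why projection changes the rate.** Here is the heuristic for centered trees with equal probabilities. Let $N_j(v)$ count the splits on variable $j$ above node $v$. An ordinary cell has sides $2^{-N_j(v)}$, and the counts differ by order $\sqrt\ell$. A projected cell has sides $2^{-\max_{v\in F_\ell}N_j(v)}$. These are maxima of branching random walks, which have bounded fluctuations, so a typical projected cell is close to a cube.

Typical behavior does not determine the risk, however. With probability $(1-h)^\ell$, which is only polynomially small in $n$, there is no branching at all. The main work is to show that such events do not dominate, even with one hidden variable.

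## 3 Convergence Rate of the Projected Forest

We fix constants $0<c_0\le1\le C_0$ and $\sigma,L>0$, and a nonempty set $S\subset U$ of relevant variables.

**(A1)** *The density of $\mathbf X^{(U)}$ lies between $c_0$ and $C_0$, $\mathbb V[Y\mid\mathbf X^{(U)}]\le\sigma^2$, and $|m_U(x)-m_U(x')|\le L\sum_{j\in S}|x_j-x'_j|$.*

The inputs may be dependent. We write $\mathcal R_n$ for the supremum of $\mathbb E[(\hat m_U-m_U)^2(\mathbf X^{(U)})]$ over all distributions satisfying (A1). For $S=U$, the minimax order of this risk is $n^{-2/(k+2)}$ (Stone, 1982).

**(A2)** *One of the following holds.*

- **(U)** *The trees are uniform, and $0<\pi_j\le h$ for all $j\in U$.*
- **(C)** *The trees are centered, and $\pi_j=1/p$ for all $j$.*

Equal probabilities always satisfy $\pi_j\le h$.

**(A3)** *The depth satisfies $D\ge\log_2n$ in case (U), and $D\ge\max\{1,p/(k+2)\}\log_2n$ in case (C).*

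Thus uniform trees with about $n$ leaves are deep enough. The rate is governed by the effective dimension
$$d=\max_{j\in S}d_j,\qquad d_j=\frac{\sum_{i\in U}\log(1+h+\pi_i)}{\log(1+h+\pi_j)}.$$
With equal probabilities, $d=k$. In general, each logarithm lies strictly between $\log(1+h)$ and $2\log(1+h)$, so
$$\frac{k+1}2<d_j<2k-1\qquad(k\ge2).\tag{1}$$
Below, $c$ and $C$ denote positive constants that do not depend on $n$, $M$, the level or the pruning rule.

**Theorem 1.** *Assume (A1) and (A2), and let $M\ge1$ be arbitrary.*

*(i) Let $d'\ge d$ with $d'>2$. If (A3) holds and $s\asymp n^{2/(d'+2)}$, the projected forest satisfies*
$$\mathcal R_n\le Cn^{-2/(d'+2)}.$$

*(ii) If $k\ge2$, then for every pruning rule and all large $n$, the projected forest satisfies*
$$\mathcal R_n\ge c\,n^{-2/(d+2)}(\log n)^{-k}.$$

For $k\ge3$, (1) allows $d'=d$, so the exponent is exactly $2/(d+2)$. With equal probabilities and $S=U$, this is the minimax rate with no logarithmic loss. For $k=2$ and equal probabilities, we only obtain $n^{-1/2+\epsilon}$ for every $\epsilon>0$. We do not claim sharpness when $d<2$.

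The proof uses five lemmas. In all of them, the query is a uniform point $\xi\in[0,1]^k$, independent of the trees and the data. We write $\mathbb P_x$ for probability given $\xi=x$. The relevant scales are
$$b_j(\ell)=\lambda_j^\ell(\ell+1)^{-\nu},\qquad b(\ell)=\prod_{j\in U}b_j(\ell).$$
In case (U), $\lambda_j=1+h+\pi_j$ and $\nu=0$. In case (C), the common value $\lambda_j=\lambda>2^{1/p}$ and the constant $\nu>0$ are defined in Appendix A.1. In both cases, $b_j=b^{1/d_j}$.

Lemmas 1 and 2 show that side $j$ has order $1/b_j(\ell)$. The quantity $\mathbb E[1/|A_\ell|]$ is also the expected number of projected cells.

**Lemma 1.** *Under (A2), $\mathbb E[1/\Delta_j(\ell)]\le Cb_j(\ell)$ and $\mathbb E[1/|A_\ell|]\le Cb(\ell)$.*

**Lemma 2.** *Under (A2), there is $\eta>0$ such that $\mathbb P_x(b_j(\ell)\Delta_j(\ell)>y)\le Cy^{-\eta}$ for all $x\in(0,1)^k$, $\ell\ge0$ and $y\ge1$.*

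Lemma 3 is the central step: it controls the shape of a cell of given volume. Let $\tau(u)$ be the last level with $|A_\ell|\ge u$, with $\tau(u)=0$ for $u>1$. Lemma 4 shows that the depth in (A3) suffices.

**Lemma 3.** *Under (A2), if $0<q\le2$ and $q<d_j$, then $\mathbb E[\Delta_j(\tau(u))^q]\le Cu^{q/d_j}$ for all $u>0$.*

**Lemma 4.** *Under (A2) and (A3), $\mathbb E[\Delta_j(D)^2]\le Cn^{-2/(d_j+2)}$.*

Lemma 5 applies to both projected and retrained forests. If a cell is both long and small, then stopping above it creates bias, and stopping below it creates variance.

**Lemma 5.** *Let $k\ge2$, $j\in S$, $\ell\ge0$ and $y,u\in(0,1]$. Put $\rho=\mathbb P(\Delta_j(\ell)\ge y,\ |A_\ell|\le u)$. If $nu\ge(\log n)^2$, $\rho y\ge n^{-1/2}$ and $n$ is large, then every pruning rule satisfies*
$$\mathcal R_n\ge c\rho^2\min\{y^2,(nu)^{-1}\}(\log n)^{-k}.$$

**Proof of Theorem 1.** (i) Replacing the query by $\xi$ costs a factor $C_0$. Condition on $\xi$, the trees and the points $\mathbf X_i^{(U)}$. The estimate is $\sum_iW_iY_i$, with $0\le W_i\le1/s$ and $\sum_iW_i=1$, so its conditional variance is at most $\sigma^2/s$. Applying Jensen's inequality over the trees to the bias gives
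$$\mathcal R_n\le \frac Cs+C\sum_{j\in S}\mathbb E[\Delta_j(\hat\ell)^2].$$

Let $u=2s/(c_0n)$, which is at most $1$ for large $n$. Given the tree and $\xi$, the number of observations in $A_{\tau(u)}$ is binomial with mean at least $2s$. By Chernoff's bound, it is below $s$ with probability at most $e^{-s/4}$. Otherwise $\hat\ell\ge\min\{\tau(u),D\}$. Hence
$$\mathcal R_n\le\frac Cs+C\sum_{j\in S}\Big(\mathbb E[\Delta_j(\tau(u))^2]+\mathbb E[\Delta_j(D)^2]\Big).\tag{2}$$
Apply Lemma 3 with $q=2d_j/d'$. Since $\Delta_j^2\le\Delta_j^q$, the first expectation is at most $Cu^{2/d'}\le Cn^{-2/(d'+2)}$. Lemma 4 bounds the second.

(ii) Choose $j\in S$ with $d_j=d$, and let $\ell$ be the first level with $b(\ell)\ge n^{d/(d+2)}$. Take $y=1/(Kb_j(\ell))$ and $u=K/b(\ell)$. For a large constant $K$, Lemma 1 with Markov's inequality and Lemma 2 give $\rho\ge1/2$. Both $y^2$ and $(nu)^{-1}$ have order $n^{-2/(d+2)}$, so Lemma 5 concludes. ∎

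## 4 Comparison with Retraining

Consider a tree without hidden splits. Given its current cell, $\xi$ is uniform in that cell. Each split therefore multiplies one side by an independent copy of a variable $B$. For centered trees $B=1/2$. For uniform trees $B$ has density $2t$ on $[0,1]$, so $\mathbb E[B^r]=2/(2+r)$ for $r>-2$.

**Equal probabilities: projection wins.** For $k\ge2$ and $\beta\in[0,1]$, define
$$\varphi(\beta)=\frac{k-1}k\,\mathbb E[B^{-\beta/2}]+\frac1k\,\mathbb E[B^{1-3\beta/2}].$$

**Theorem 2.** *The equation $\varphi(\beta)=1$ has a unique root $\beta_k$, and $0<\beta_k<2/(k+2)$. With equal split probabilities, the retrained forest satisfies*
$$\mathcal R_n\ge n^{-\beta_k-o(1)},$$
*uniformly over the number of trees and the pruning rule.*

**Proof.** Assume $1\in S$, and let $Q_\ell=\Delta_1(\ell)^{1-\beta}|A_\ell|^{-\beta/2}$. This is a product of $\ell$ i.i.d. factors with mean $\varphi(\beta)$. The function $\varphi$ is continuous and strictly increasing, and $\varphi(0)<1$. At $\beta=2/(k+2)$, the variable $\log Q_1$ is centered and not constant, so $\varphi>1$ by Jensen's inequality. This proves the first claim.

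Take $\beta=\beta_k$, and let $\widetilde{\mathbb P}$ have density $Q_\ell$. Under $\widetilde{\mathbb P}$, the pair $(\log\Delta_1,\log|A|)$ is a random walk up to level $\ell$, with a finite drift $(-\alpha_1,-\alpha_2)$, where $\alpha_1,\alpha_2>0$. Set
$$\ell=\Big\lfloor\frac{\log n}{2\alpha_1+\alpha_2}\Big\rfloor,\qquad\gamma=\frac{\alpha_1}{2\alpha_1+\alpha_2}\in(0,\tfrac12).$$

Fix a small $\epsilon>0$. Consider the event that $\Delta_1(\ell)$ and $|A_\ell|$ are within a factor $n^\epsilon$ of $n^{-\gamma}$ and $n^{2\gamma-1}$, respectively. Its $\widetilde{\mathbb P}$-probability tends to one by the law of large numbers. On this event $Q_\ell\le n^{\beta/2-\gamma+\epsilon}$, so its $\mathbb P$-probability is eventually at least $\frac12n^{\gamma-\beta/2-\epsilon}$. Lemma 5, with $y=n^{-\gamma-\epsilon}$ and $u=n^{2\gamma-1+\epsilon}$, gives $\mathcal R_n\ge cn^{-\beta-4\epsilon}(\log n)^{-k}$. ∎

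Theorem 2 covers the stopping rule of SHAFF, so the gain in Theorem 1 is due to the projection. As $k\to\infty$, $k\beta_k$ tends to $1/\log2$ for centered trees and to $4/3$ for uniform trees. The corresponding limit for projection is $2$. Table 2 gives some values.

| | $k=3$ | $k=5$ | $k=10$ |
|---|---|---|---|
| One projected tree | 0.400 | 0.286 | 0.167 |
| Retrained centered forest, at best | 0.365 | 0.245 | 0.133 |
| Retrained uniform forest, at best | 0.350 | 0.232 | 0.124 |

*Table 2: The exponents $2/(k+2)$ and $\beta_k$, rounded.*

**Sparse probabilities: retraining wins.** By (1), the effective dimension of the projected forest exceeds $(k+1)/2$, however rarely the irrelevant variables of $U$ are split. Retraining has no such limit.

**Proposition 1.** *In case (U), let $k\ge3$, $S=\{1\}$ and $\pi'=\pi_1/(1-h)>3/4$. With $s\asymp\sqrt n$ and $D\ge\log_2n$, the retrained forest satisfies $\mathcal R_n\le Cn^{-1/2}$. For every pruning rule, the exponent of the projected forest is strictly smaller than $4/(k+5)\le1/2$.*

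The conditions hold, for example, with $h=1/2$ and $\pi_1=2/5$.

**Proof.** The second claim follows from Theorem 1(ii) and (1). For the retrained tree, $|A_{\tau(u)+1}|<u$ gives
$$\mathbb E[\Delta_1(\tau(u))^2]\le u\sum_{\ell\ge0}\mathbb E\Big[\frac{\Delta_1(\ell)^2}{|A_{\ell+1}|}\Big]=2u\sum_{\ell\ge0}\Big(2(1-\pi')+\frac23\pi'\Big)^\ell\le Cu.$$
Also $\mathbb E[\Delta_1(D)^2]=(1-\pi'/2)^D\le n^{-1/2}$. Inequality (2), whose proof applies unchanged, concludes. ∎

**A dummy variable.** The full set of inputs has no hidden variable, but we can append one. Its values are never read, since the projection follows both children whenever it is split.

**Corollary 1.** *Let $p\ge3$, and assume (A1) with $S=U$ for every nonempty $U\subset\{1,\dots,p\}$. Grow one uniform tree of depth $\lceil\log_2n\rceil$ in dimension $p+1$, with equal probabilities, and take $s\asymp n^{2/(p+2)}$.*

*(i) Its projection on the $p$ true inputs estimates $\mathbb E[Y\mid\mathbf X]$ at the minimax rate $n^{-2/(p+2)}$.*

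*(ii) Suppose that $Y$ is bounded and not constant. On an independent sample of size $n$, let $\hat v(U)$ be one minus the ratio of the mean squared prediction error of $\hat m_U$ to the empirical variance of $Y$. Put $\hat v(\emptyset)=0$. The Shapley values of $\hat v$ estimate the Shapley effects with error $O_{\mathbb P}(n^{-2/(p+2)})$.*

**Proof.** Theorem 1 with $d'=p$ bounds the risk by $Cn^{-2/(p+2)}$ for every $U$, which gives (i). Given the tree and the training data, the test error has mean $\mathbb V[Y]-\mathbb V[m_U(\mathbf X^{(U)})]+\|\hat m_U-m_U\|_{L^2(\mathbf X^{(U)})}^2$ and variance $O(1/n)$. The empirical variance has error $O_{\mathbb P}(n^{-1/2})$. Shapley values are linear in $\hat v$, so (ii) follows. ∎

We do not claim that the rate in (ii) is optimal for Shapley effects.

## 5 Conclusion

For purely random trees, projection and retraining converge at different polynomial rates. With equal split probabilities, projection turns a suboptimal tree into a minimax estimate. With probabilities tuned to a sparse signal, it brings back the curse of dimensionality. This suggests removing irrelevant variables from $U$ before projecting.

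Our proofs use the independence of the splits from the data, so they do not cover the CART trees that SHAFF uses in practice. That case remains open, as does the sharp rate when $d\le2$.

## A Proofs of Lemmas 1 to 5

### A.1 Preliminaries

**The skeleton.** The *skeleton* $\mathcal S$ records the genealogy of the nodes in $F_0,F_1,\dots$ and their split variables. It does not record the cut positions or the child followed at a split in $U$. It is a Galton–Watson tree: a node has two children with probability $h$, and one child through a split on $j\in U$ with probability $\pi_j$. We write $\mathcal S_\ell$ for the part determined by the splits at levels below $\ell$.

Mark each node with the relative position of its cut. The marked skeleton has the same law for every query, so it is independent of $\xi$.

**Elementary bounds.** For any fixed $0<\mu<\lambda_j$,
$$c\mu^tb_j(\ell)\le b_j(\ell+t)\le\lambda_j^tb_j(\ell).\tag{3}$$
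Since $\pi_j\le h$ and $\log(1+z)>z/(1+z)$ for $z>0$,
$$\log(1+h+\pi_j)>\frac{2\pi_j}{1+h+\pi_j}.\tag{4}$$
By concavity,
$$\log(1+h+\pi_i)\ge\log(1+2\pi_i)\ge\frac{\pi_i}h\log(1+2h)\ge\frac{\pi_i}h\log(1+h+\pi_j).$$
Summing over $i\in U\setminus\{j\}$ gives $d_j\ge1+(1-h-\pi_j)/h$. Thus
$$hd_j\ge1-\pi_j\ge1-h.\tag{5}$$

**Centered trees.** We use the following result (Mallein, 2016, Theorem 4.1 and Lemma 4.2). Consider a supercritical branching random walk $V$ with bounded offspring and displacements. Suppose that its first generation satisfies $\mathbb E\sum e^{V(v)}=1$ and $\mathbb E\sum V(v)e^{V(v)}=0$. Let $V_\ell^*$ be its maximum at level $\ell$ plus $\frac32\log(\ell+1)$. Then
$$\mathbb P(V_\ell^*\ge0)\ge c,\qquad \mathbb P(V_\ell^*\ge y)\le C(1+y)e^{-y}\quad(y\ge0).$$

In case (C), put
$$\kappa(\theta)=\log\mathbb E\sum_{v\in F_1}e^{\theta N_j(v)}=\log\Big(1+h+\frac{e^\theta-1}p\Big).$$
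The function $\theta\kappa'(\theta)-\kappa(\theta)$ increases to $\log p$ on $(0,\infty)$, and it is negative at $\log2$ by (4). Let $\theta_*$ be its root, and set
$$r_*=\theta_*/\log2>1,\qquad\lambda=2^{\kappa'(\theta_*)},\qquad\nu=3/(2r_*).$$
We have $\lambda>2^{1/p}$, because $\kappa'(\theta_*)>\kappa'(\log2)\ge1/p$.

Let $Z_j(\ell)=\max_{v\in F_\ell}2^{N_j(v)}$. The cited result applies to $V(v)=\theta_*N_j(v)-\ell\kappa(\theta_*)$, for which $e^{V_\ell^*}=(Z_j(\ell)/b_j(\ell))^{r_*}$. Therefore
$$\mathbb P(Z_j(\ell)\ge b_j(\ell))\ge c,\qquad\mathbb E[Z_j(\ell)^r]\le C_r\,b_j(\ell)^r\quad(0<r<r_*).\tag{6}$$
In case (U), we put instead $Z_j(\ell)=\sum_{v\in F_\ell}2^{N_j(v)}$.

### A.2 Proof of Lemma 1

Fix the marked skeleton. Then $I_j(v)$ is the interval containing $\xi_j$ in a fixed partition of $[0,1]$ into $2^{N_j(v)}$ intervals. This partition is obtained by cutting all current intervals at each successive relative position. The common refinement over $v\in F_\ell$ has at most $Z_j(\ell)$ intervals.

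For a uniform point, the mean inverse length of its interval equals the number of intervals. The $\xi_j$ are independent, so for $J\subset U$,
$$\mathbb E\Big[\prod_{j\in J}\Delta_j(\ell)^{-1}\,\Big|\,\mathcal S\Big]\le\prod_{j\in J}Z_j(\ell).\tag{7}$$
It remains to prove
$$f_J(\ell):=\mathbb E\prod_{j\in J}Z_j(\ell)\le C\prod_{j\in J}b_j(\ell).\tag{8}$$

In case (U) with $J=\{j\}$, we have $f_J(\ell)=\lambda_j^\ell$. In case (C) with $|J|<r_*$, use (6) and Hölder's inequality.

For the remaining sets we use induction on $|J|$. Write $\pi_J=\sum_{j\in J}\pi_j$. If the root split is hidden, $Z_j$ is at most the sum of its values in two independent subtrees. Conditioning on the root split gives
$$f_J(\ell+1)\le(1+h+\pi_J)f_J(\ell)+h\sum_{\emptyset\ne I\subsetneq J}f_I(\ell)f_{J\setminus I}(\ell).$$
By induction, the last sum is at most $C\prod_{j\in J}b_j(\ell)$. Iterating and using (3) proves (8), provided that $1+h+\pi_J<\prod_{j\in J}\lambda_j$.

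In case (U), this holds because $|J|\ge2$. In case (C), with $r=|J|\ge r_*>1$, Bernoulli's inequality gives
$$1+h+\frac rp\le\Big(1+h+\frac{r_*}p\Big)^{r/r_*}<\Big(1+h+\frac{2^{r_*}-1}p\Big)^{r/r_*}=\lambda^r.\qquad∎$$

### A.3 Proof of Lemma 2

Take $j=1$. Let $\Delta^-(\ell)$ and $\Delta^+(\ell)$ be the distances from $\xi_1$ to the two ends of the first side of $A_\ell$. We first show that, for some $K\ge1$,
$$\mathbb P_x(\Delta^\pm(\ell)\le K/b_1(\ell))\ge c\quad\text{for all }x\text{ and }\ell.\tag{9}$$
In case (C), $\Delta_1=1/Z_1$, so this follows from (6). In case (U), it suffices by symmetry to treat $\Delta^-$.

**Step 1: the intensity of cuts.** Consider the product of the distances from $\xi_1$ to the two ends of $I_1(v)$. A uniform cut multiplies this product by a uniform variable on $(0,1)$, on whichever side it falls. The product therefore equals $\xi_1(1-\xi_1)G_v$, where $G_v$ collects one independent uniform factor for each split on variable $1$. For $0<a<2$,
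$$\mathbb E\sum_{v\in F_\ell}G_v^{-a/2}=\psi(a)^\ell,\qquad\psi(a)=1+h+\frac{\pi_1a}{2-a}.$$
We have $\psi(1)=\lambda_1$, and (4) says that $\psi'(1)/\psi(1)<\log\lambda_1$. Fix $a\in(1,2)$ with $\psi(a)<\lambda_1^a$.

Following Biggins (1992), consider the martingale $\Gamma_\ell=\lambda_1^{-\ell}\sum_{v\in F_\ell}G_v^{-1/2}$. Independent centered variables satisfy $\mathbb E|\sum_i\chi_i|^a\le2\sum_i\mathbb E|\chi_i|^a$ (von Bahr and Esseen, 1965). Applied conditionally on the first $\ell$ levels, this gives
$$\mathbb E|\Gamma_{\ell+1}-\Gamma_\ell|^a\le C(\psi(a)/\lambda_1^a)^\ell.$$
So $\Gamma_\ell$ is bounded in $L^a$, and its law does not depend on the query.

By the arithmetic–geometric mean inequality,
$$H_\ell:=\lambda_1^{-\ell}\sum_{v\in F_\ell}\frac1{|I_1(v)|}\le\frac{\Gamma_\ell}{\sqrt{\xi_1(1-\xi_1)}}.$$
Since $a<2$, $H_\ell$ is also bounded in $L^a$. The interval count in A.2 gives $\mathbb EH_\ell=1$. Hölder's inequality then yields $\mathbb P(H_\ell\ge1/2)\ge c$.

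**Step 2: a nearby cut.** Put $\delta=\lambda_1^{-\ell}$. If $\Delta^-(\ell)>\delta$, each $v\in F_\ell$ independently cuts variable $1$ inside $[\xi_1-\delta,\xi_1]$ with probability $\pi_1\delta/|I_1(v)|$. The probability that none does is at most $e^{-\pi_1H_\ell}$. Hence $\mathbb P(\Delta^-(\ell+1)\le\delta)\ge c_1$ for a constant $c_1>0$. There is thus a point $z\in[c_1/4,1-c_1/4]$ such that this event has probability at least $c_1/2$ given $\xi_1=z$.

**Step 3: every query.** Move the query to the origin. For every $x$, the interval $[-x_1,1-x_1]$ is contained in $(4/c_1)[-z,1-z]$. Run the same skeleton from both intervals. At each split on variable $1$, draw the cut in the larger interval. Use it for the smaller interval if it falls there, and otherwise draw a fresh uniform cut for the smaller one. Both processes have the correct law, and inclusion is preserved at every node. Scale invariance now gives (9) with $K=4\lambda_1/c_1$.

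**Step 4: the tail, in both cases.** Let $t\le\ell$. The nodes of $F_t$ carry independent rescaled trees, whose sides are at most $1$. Moreover, $|F_t|$ stochastically dominates a binomial variable with parameters $t$ and $h$. By (3) and (9),
$$\mathbb P_x\big(\Delta^\pm(\ell)>K\lambda_1^t/b_1(\ell)\big)\le\mathbb E(1-c)^{|F_t|}\le(1-ch)^t.$$
For $t>\ell$, the event is empty. Since $\Delta_1=\Delta^-+\Delta^+$, the lemma follows. ∎

### A.4 Proof of Lemma 3

Take $j=1$, and write $a=q/d_1<1$ and $\tau=\tau(u)$. By Lemma 2, $\tau$ is almost surely finite. By (5),
$$a(1-h)\le a(1-\pi_1)\le2h.\tag{10}$$
We first prove the lemma under the law $\mathbb P'$ in which the root split is hidden.

Fix $a'\in(a,1)$ and an integer $R\ge2$ with $R\eta>2/(1-a')$. Let $T$ be the first level with $|F_T|\ge R$, so that $|F_T|<2R$. Put
$$\Omega=\prod_{i\in U}\max_{v\in F_T}2^{N_i(v)}.$$

**Step 1: after level $T$.** The cell is contained in the projected cell of each subtree rooted in $F_T$. These subtrees are independent given $\xi$ and the first $T$ levels. Lemma 2 gives
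$$\mathbb P'\big(b_1(t)\Delta_1(T+t)>y\mid\mathcal S_T\big)\le Cy^{-R\eta}.\tag{11}$$

Next, $Z_i(T+t)\le\sum_{v\in F_T}2^{N_i(v)}Z_i^{(v)}(t)$, where $Z_i^{(v)}$ is computed in the subtree of $v$. Expand the product over $i\in U$, and apply (7), (8) and the independence of the subtrees. This gives $\mathbb E'[|A_{T+t}|^{-1}\mid\mathcal S_T]\le C\Omega b(t)$. By Markov's inequality,
$$\mathbb P'(\tau<T+t\mid\mathcal S_T)\le\min\{1,Cu\Omega b(t)\}.\tag{12}$$

Now write
$$\Delta_1(\tau)^q\le\mathbf 1_{\tau<T}+\sum_{t\ge0}\Delta_1(T+t)^q\,\mathbf 1_{\tau<T+t+1}.$$
Apply Hölder's inequality with exponents $1/(1-a')$ and $1/a'$ to each term of the sum. Since $b_1^q=b^a$, (11) and (12) give
$$\mathbb E'[\Delta_1(\tau)^q\mid\mathcal S_T]\le C(u\Omega)^a+C\sum_{t\ge0}b(t)^{-a}\min\{1,u\Omega b(t)\}^{a'}\le C(u\Omega)^a.$$
For the last bound, split the sum at the first $t$ with $u\Omega b(t)\ge1$. By (3), both parts are dominated by geometric series.

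**Step 2: from two nodes to $R$ nodes.** We show that $\mathbb E'[\Omega^a]<\infty$. Divide the levels $1,\dots,T-1$ into phases, each ending with a level that contains a hidden split. There are fewer than $R$ phases. A phase has a fixed number $r$ of lines of descent, with $2\le r<R$.

Let $n_{gi}$ count the splits on variable $i$ along line $g$ during the phase. Then $\Omega^a$ is at most the product over the phases of
$$\prod_{i\in U}\max_g2^{an_{gi}}\le\sum_{\iota:U\to\{1,\dots,r\}}\ \prod_{i\in U}2^{an_{\iota(i)i}}.$$

Fix $\iota$ and put $w_g=\sum_{i:\iota(i)=g}\pi_i$, so that $\sum_gw_g=1-h$. On the event that a level has no hidden split, the factor it contributes has expectation
$$\prod_{g=1}^r\big(1-h+(2^a-1)w_g\big)\le\omega:=\exp\big((2^a-1)(1-h)-2h\big).$$
We have $\omega<1$, by (10) and the inequality $2^a-1<a$ for $0<a<1$. The last level of the phase contributes at most $2^k$. Given the past, each phase therefore has an expected factor of at most $(2R)^k/(1-\omega)$. Together with Step 1, this proves
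$$\mathbb E'[\Delta_1(\tau(u))^q]\le Cu^a\quad\text{for all }u>0.\tag{13}$$

**Step 3: before the first hidden split.** Return to $\mathbb P$, and let $T_0$ be the level of the first node with a hidden split. Up to that level, the cell evolves as in an ordinary tree. With $B$ as in Section 4,
$$\mathbb E\big[\Delta_1(\ell)^q|A_\ell|^{-a}\mathbf 1_{T_0\ge\ell}\big]=\zeta^\ell,\qquad\zeta=(1-h-\pi_1)\mathbb E[B^{-a}]+\pi_1\mathbb E[B^{q-a}].$$

On $\{T_0=\ell\le\tau\}$, the query is conditionally uniform in $A_\ell$. Rescale this cell to the unit cube and apply (13) at volume $u/|A_\ell|$. The event contributes at most $Cu^a\zeta^\ell$ to $\mathbb E[\Delta_1(\tau)^q]$.

On $\{\tau=\ell<T_0\}$, we have $1\le(u/|A_{\ell+1}|)^a$. This event contributes at most $\mathbb E[B^{-a}]u^a\zeta^\ell$.

Summing over $\ell$ proves the lemma if $\zeta<1$. For $k=1$, $\zeta=\pi_1<1$. Suppose that $k\ge2$, so that $q>a$.

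In case (U), (10) gives $(1-h-\pi_1)\frac2{2-a}\le1-\pi_1$. Since $\mathbb E[B^{q-a}]<1$, we get $\zeta<1$.

In case (C), $p\zeta=(k-1)2^{q/k}+2^{q/k-q}$. This is convex in $q$ and equals $k$ at $q=0$. The inequality $e^z-1\le z/(1-z/2)$ on $[0,2)$ gives $(k-1)(4^{1/k}-1)\le\log4$. The value at $q=2$ is therefore at most
$$k-1+\log4+\tfrac12<k+1\le p.$$
Hence $\zeta<1$ for all $0<q\le2$. ∎

### A.5 Proof of Lemma 4

Take $j=1$. Let $\mu=2^{1/(d_1+2)}$ in case (U), and $\mu=2^{1/\max\{p,k+2\}}$ in case (C). By (A3), it suffices to prove $\mathbb E[\Delta_1(D)^2]\le C\mu^{-2D}$.

By (5), $h(d_1+2)>1$, so $\mu\le2^h\le1+h$. In both cases, $\mu<\lambda_1$ and $\mu(1-h)<1$.

Take $T$ as in A.4, with $R\eta>2$. At each level, a phase continues with probability at most $(1-h)^2$. Hence $\mathbb E'[\mu^{2T}]<\infty$. By (3) and (11),
$$\mathbb E'[\Delta_1(\ell)^2\mid\mathcal S_T]\le C\mu^{-2(\ell-T)},$$
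and this bound is trivial when $T>\ell$. So $\mathbb E'[\Delta_1(\ell)^2]\le C\mu^{-2\ell}$.

Since $\mathbb E[B^2]\le1/2$, decomposing according to $T_0$ gives
$$\mathbb E[\Delta_1(D)^2]\le C\sum_{\ell=0}^D(1-h-\pi_1/2)^\ell\mu^{-2(D-\ell)}.$$
It remains to check that $\mu^2(1-h-\pi_1/2)<1$. This follows if $(d_1+2)(h+\pi_1/2)>\log4$.

Because $\pi_i\le h$ for $i\in U$,
$$\log(1+h+\pi_i)\ge\log(1+2\pi_i)\ge\frac{2\pi_i}{1+h},\qquad\log(1+h+\pi_1)\le\frac43\Big(h+\frac{\pi_1}2\Big).$$
Consequently,
$$(d_1+2)\Big(h+\frac{\pi_1}2\Big)\ge\frac{3(1-h)}{2(1+h)}+2h=\frac3{1+h}+2(1+h)-\frac72\ge2\sqrt6-\frac72>\log4.\qquad∎$$

### A.6 Proof of Lemma 5

Let $\mathbf X$ be uniform, and let $Y=m(X^{(j)})+\varepsilon$, with independent Gaussian noise of variance $\sigma^2$. The estimate at $\xi$ is $\sum_iW_iY_i$. The weights are nonnegative, sum to one, and do not depend on $m$ or on the noise.

Let $\hat A$ be the cell selected by a tree drawn uniformly from the forest. The cells of a tree are nested, so one of the following events has probability at least $\rho/2$:

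- $|\hat A|\le u$;
- $|\hat A|>u$, and side $j$ of $\hat A$ has length at least $y$.

**Small cells.** We use the counting idea of Lin and Jeon (2006). Let
$$\mathcal H=\Big\{i:\prod_{r\in U}|X_i^{(r)}-\xi_r|\le u\Big\}.$$
Integration gives $\mathbb E|\mathcal H|\le Cnu(\log n)^{k-1}$. On the first event, every observation in $\hat A$ belongs to $\mathcal H$, so $\mathbb E\sum_{i\in\mathcal H}W_i\ge\rho/2$. By the Cauchy–Schwarz inequality,
$$\mathcal R_n\ge\sigma^2\,\mathbb E\sum_iW_i^2\ge\frac{\sigma^2\rho^2}{4\,\mathbb E|\mathcal H|}\ge\frac{c\rho^2}{nu(\log n)^{k-1}}.$$

**Long cells.** We apply the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) to boxes. Except with probability $Cn^{2k}e^{-cnu}\le1/n$, every box $A$ with $|A|\ge u/4$ contains between $n|A|/2$ and $2n|A|$ observations.

When this holds on the second event, consider the quarter of $\hat A$ farthest from $\xi$ in direction $j$. It contains at least $1/16$ of the observations of $\hat A$, all at distance at least $y/4$ from $\xi$ in that direction. With $\delta_i=X_i^{(j)}-\xi_j$, we obtain
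$$\mathbb E\sum_iW_i|\delta_i|\ge\Big(\frac\rho2-\frac1n\Big)\frac y{64}\ge c\rho y.$$

For $t>0$, the functions $m(z)=Lt\cos(z/t+\phi)$ satisfy (A1). Averaging their squared bias over a uniform phase $\phi$ gives
$$\mathcal R_n\ge\frac{L^2t^2}2\,\mathbb E\Big|\sum_iW_i(1-e^{\mathrm i\delta_i/t})\Big|^2\ge\frac{L^2}2g(t)^2,\qquad g(t)=t\,\mathbb E\sum_iW_i\big(1-\cos(\delta_i/t)\big).$$

The integral $\int_0^\infty(1-\cos(\delta/t))\,dt$ is a positive constant times $|\delta|$. Hence $\int_0^\infty g(t)\,dt/t\ge c\rho y$. Since $g(t)\le\min\{2t,1/t\}$, the values of $t$ outside $[1/n,n]$ contribute at most $3/n$. This is negligible because $\rho y\ge n^{-1/2}$. Some $t$ therefore satisfies $g(t)\ge c\rho y/\log n$, and $\mathcal R_n\ge c\rho^2y^2(\log n)^{-2}$.

As $k\ge2$, either case gives the stated bound. ∎
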